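\documentclass[aps,pra,onecolumn,amsfonts,amsmath]{revtex4}
\usepackage{amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\fro}{\mathrm{fro}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A basis-independent square-root law for the number of product inputs in Hamiltonian estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many distinct product states must be prepared to estimate a nearly $s$-sparse Hamiltonian of $n$ qubits, with $d=2^n$. Compressed sensing uses order $s\log d$. We prove that $\bigO(\sqrt{s}\log d)$ suffice in every orthonormal operator basis with bounded elements, when the allowed error in normalized Frobenius norm is a fixed fraction of the spectral norm. Order $\sqrt{s}$ are necessary in the worst case. The inputs are random, chosen in advance and independent of the basis. The estimate is stable under noise, and the result extends to nonorthogonal dictionaries and to bases known only up to local rotations. Polynomially many shots suffice if the outputs are measured in random Clifford bases, although the decoder is not efficient in $n$. Given exponentially precise data, we also show that any bounded family of Hamiltonians or unitaries can be estimated to fixed accuracy from a number of product inputs proportional to the square root of its metric entropy.
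\end{abstract}
\maketitle

\section{Introduction}

The interactions in a many-body device are usually inferred by preparing simple states and watching them evolve. Each new preparation has to be programmed and calibrated, while repeating an old one is comparatively cheap. Shabani, Mohseni, Lloyd, Kosut and Rabitz \cite{Shabani} proposed to reduce the number of different experiments by compressed sensing \cite{CRT}. For a Hamiltonian that is nearly $s$-sparse in a known operator basis, their scheme uses $\bigO(s\log d)$ random product inputs with one expectation value each, provided the ensemble obeys a concentration inequality.

That work leaves three questions. (1) Is a number of inputs proportional to $s$ really needed, given that each output state contains much more than one expectation value? (2) Which property of the input ensemble governs the answer? (3) How much must be known about the basis? Versions of the last two are posed as open problems in Ref.~\cite{Shabani}.

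Later guarantees for sparse Hamiltonians have mostly concerned the Pauli basis \cite{Yu,Hu,Ma,Zhou}. The compressed sensing protocol of Ref.~\cite{Ma} uses a number of preparations nearly linear in the number of terms. The control-free protocol of Ref.~\cite{Zhou} has optimal evolution time, but draws a new product state for every shot. For circuits, generalization bounds give a number of product training states nearly linear in the number of gates \cite{Caro}, and estimates based on Fisher information indicate that fewer can suffice in particular models \cite{Haug}.

The closest earlier result comes from numerical linear algebra. Amsel \emph{et al.} \cite{Amsel} showed that a near-best approximation to a matrix from a finite family $\mathcal F$ can be found with about $\sqrt{\log|\mathcal F|}$ matrix-vector products; see also Ref.~\cite{Musco} for fixed sparsity patterns. Their vectors are selected adaptively and, viewed as quantum states, are highly entangled. Restricting to product vectors is not innocuous, since it makes some basic matrix problems exponentially harder \cite{Meyer}.

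In this work we prove a square-root law for nonadaptive product inputs, with an additive error guarantee. Let $H$ be close to a combination of $D$ arbitrary operators of norm at most one, with coefficients of $l_1$ norm at most $R$, and let $\Lambda$ bound its spectral norm. We show that $\bigO(\Lambda R\log(2D)/\epsilon^2)$ inputs give normalized Frobenius error $\bigO(\epsilon)$. Standard $l_1$ regression \cite{KW} has $R^2$ in place of $\Lambda R$, and for sparse Hamiltonians this is the difference between $s$ and $\sqrt s$. No orthogonality, locality or algebraic structure of the operators is used. The only property needed of the ensemble is that it consists of three mutually unbiased bases. A second theorem, which requires exponentially precise data, gives a square-root law for every bounded family of Hamiltonians or unitaries.

\section{Dynamical response of a product state}

Let $H$ be a traceless Hamiltonian of $n$ qubits and $d=2^n$. A pure input $\psi$ evolves as $\rho(t)=e^{-itH}|\psi\rangle\langle\psi|e^{itH}$, so that
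\begin{equation}
\dot\rho(0)=-i\big(|v_\psi(H)\rangle\langle\psi|-|\psi\rangle\langle v_\psi(H)|\big),
\qquad
v_\psi(A)=A\psi-\langle\psi|A|\psi\rangle\,\psi .
\label{response}
\end{equation}
We call $v_\psi(H)$ the \emph{response} of $\psi$. The component of $H\psi$ along $\psi$ only generates a global phase, and we never assume access to it. Repeated short-time experiments on one input give an estimate $y$ of its response. The resource we count is the number $m$ of inputs. Unlike in Ref.~\cite{Shabani}, many numbers are read from each of them. This is unavoidable if $s$ parameters are to be found from fewer than $s$ inputs.

For $a\in\{x,y,z\}$, let $B_a$ be the basis in which every qubit is an eigenstate of $\sigma^a$. All our inputs are drawn independently and uniformly from the $3d$ product states in $B_x\cup B_y\cup B_z$, and $\E_\psi$ denotes this average. Errors are measured in the normalized Frobenius norm
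\begin{equation}
\|A\|_2=\sqrt{\Tr(A^\dagger A)/d}.
\end{equation}
If $H=\sum_\alpha h_\alpha\Gamma_\alpha$ in a Hermitian basis with $\Tr(\Gamma_\alpha\Gamma_\beta)=d\,\delta_{\alpha\beta}$, which we call orthonormal, then $\|H\|_2=\|h\|_{l_2}$. The other norms are listed in appendix A.

\section{Two-stage Hamiltonian estimation}

The encoding is the random choice of inputs just described. It is essential that it involves more than one basis. For $s$ a power of two, consider $\sigma^x\otimes\sum_b\pm|b\rangle\langle b|$ on $1+\log_2s$ qubits, with $s$ unknown signs. This Hamiltonian is $s$-sparse in the Pauli basis, and an input from $B_z$ reveals only one sign. So $B_z$ alone requires order $s$ inputs, although it averages to the identity just as our ensemble does.

The decoder is given a \emph{dictionary} of Hermitian operators $\Gamma_1,\dots,\Gamma_D$ with $\|\Gamma_\alpha\|_\spec\le1$, and a bound $R$ on the $l_1$ norm of the coefficients. We append the operators $-\Gamma_\alpha$ to the dictionary, and describe the decoder in units where $\|H\|_\spec\le 1$. It uses half of the data in each of two stages.

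The first stage does not try to predict the response of a new input. It only predicts a subspace of dimension $\bigO(R)$ that nearly contains the response. For a probability vector $w$ on the $2D$ operators and an input $\psi$, put
\begin{equation}
g_\alpha=v_\psi(\Gamma_\alpha),\qquad
\bar g=\sum_\alpha w_\alpha g_\alpha,\qquad
\Sigma=\sum_\alpha w_\alpha|g_\alpha\rangle\langle g_\alpha| .
\end{equation}
Let $Q_\psi(w)$ project onto the span of $\bar g$ and of the eigenvectors of $\Sigma$ with eigenvalue above $1/(4R)$. Then $Q_\psi(w)\psi=0$, and the rank is at most $4R+1$ because $\Tr\Sigma\le1$. Starting from uniform $w$, each data pair $(\psi,y)$ triggers the update
\begin{equation}
w_\alpha\ \leftarrow\ \frac{w_\alpha e^{\xi_\alpha}}{\sum_\beta w_\beta e^{\xi_\beta}},
\qquad
\xi_\alpha=\operatorname{Re}\langle g_\alpha|\,(1-Q_\psi(w))\,y\rangle .
\label{update}
\end{equation}
This is an exponentiated gradient step \cite{KW} from which the directions of large variance have been removed. Their removal permits a step $R$ times larger than usual. At the end we keep the weights $w$ that were in force at a uniformly random step, write $Q_\psi=Q_\psi(w)$, and define the seminorm
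\begin{equation}
\ell(A)=\big(\E_\psi\|(1-Q_\psi)v_\psi(A)\|^2\big)^{1/2}.
\label{ell}
\end{equation}
Appendix C shows that $\ell(H)$ is likely to be small.

The second stage turns these subspaces into an estimate of $H$. Let $\mathcal K$ be the convex set of traceless Hermitian $A$ with $\|A\|_\spec\le1$ and with $\ell(A)$ below a threshold fixed in appendix E. Starting from $H^{(0)}=0$, each new data pair gives
\begin{equation}
H^{(j+1)}=\operatorname{Proj}_{\mathcal K}\Big[H^{(j)}+K^{(j)}_\psi Q_\psi\big(y-v_\psi(H^{(j)})\big)\Big],
\label{iterate}
\end{equation}
where the projection is in the norm $\|\cdot\|_2$. The last iterate is the output $H^\star$. The linear maps $K^{(j)}_\psi$, from vectors to matrices, solve a convex-concave saddle point problem in $\mathrm{poly}(d)$ variables.

Their existence is the central step, proved in appendix D. It rests on an uncertainty inequality: if the responses of a bounded random operator are confined to $r$ dimensions in all three bases, then a single response removes a fraction of order $1/r$ of its variance, as long as that variance is of order one.

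\section{Efficiency of the algorithm}

\textbf{Theorem 1.} \textit{There is an absolute constant $C$ with the following property. Let $\Gamma_1,\dots,\Gamma_D$ be any Hermitian operators with $\|\Gamma_\alpha\|_\spec\le1$, and let $R,\Lambda,\epsilon>0$ be known. Suppose that the traceless Hamiltonian $H$ is within $\epsilon$, in the norm $\|\cdot\|_2$, of each of the following:}
\begin{itemize}
\item[(i)] \textit{some operator $\sum_\alpha h_\alpha\Gamma_\alpha$ with real coefficients and $\|h\|_{l_1}\le R$;}
\item[(ii)] \textit{some traceless Hermitian operator of spectral norm at most $\Lambda$.}
\end{itemize}
\textit{Let $(\psi_j,y_j)$ be independent, identically distributed pairs with $\psi_j$ uniform on $B_x\cup B_y\cup B_z$ and $\E\|y_j-v_{\psi_j}(H)\|^2\le\epsilon^2$. Then from}
\begin{equation}
m=2\left\lceil\frac{\Lambda R\log(2D)}{\epsilon^2}\right\rceil
\label{main}
\end{equation}
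\textit{pairs the decoder returns $H^\star$ with $\|H^\star-H\|_2\le C\epsilon$, with probability at least $4/5$.}

\medskip
The proof occupies appendices C to E. The noise may be biased and may depend on the input. The probability is over the data and the decoder, for each fixed $H$. We have not optimized $C$.

The required data can be obtained in two ways, as shown in appendix B.

\medskip
\textbf{Proposition 1.} \textit{Let $\Omega\ge\|H\|_\spec$ be known and $\epsilon\le\Omega$. Each of the following uses a single evolution time, no ancilla and no control during the evolution.}

\textit{(a) If (i) holds, then $\bigO\big(\lceil\Omega R/\epsilon^2\rceil^4\log(2D\Omega/\epsilon)\big)$ shots per input, measured in random $n$-qubit Clifford bases, give $\E\|y-v_\psi(H)\|^2\le9\epsilon^2$.}

\textit{(b) For any $H$, two product measurement bases per input and $\mathrm{poly}(d,\Omega/\epsilon)$ shots give $\E\|y-v_\psi(H)\|^2\le\epsilon^2$.}

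\medskip
With (a), and Theorem 1 applied at $3\epsilon$, the total number of shots is polynomial, but the readout is entangling. With (b), the whole experiment consists of $2m$ local configurations, but our bound on the shots is exponential in $n$.

The linear dependence on $R$ cannot be improved. The following is a standard argument of the no-free-lunch type \cite{Poland,Amsel}, given in appendix F.

\medskip
\textbf{Proposition 2.} \textit{Let $2\le s\le d^2$. Consider any protocol that evolves at most $\sqrt s/12$ distinct pure product states freely under $H$. It may choose them adaptively and use any times, measurements and number of shots. Then there is a traceless $H$ with $H^2=1$ and at most $s$ Pauli terms, hence $\|h\|_{l_1}\le\sqrt s$, for which $\|H^\star-H\|_2\ge1/\sqrt2$ with probability at least $1/2$.}

\section{Nearly sparse Hamiltonians in known and unknown bases}

\subsection{A known basis}

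Let $\{\Gamma_\alpha\}$ be any orthonormal basis with $\|\Gamma_\alpha\|_\spec\le\kappa$. Suppose that $\|H\|_\spec\le\Lambda$, and that the coefficients outside the $s$ largest have $l_2$ norm at most $\epsilon\le\Lambda$. The $s$ largest coefficients have $l_1$ norm at most $\sqrt s\,\|H\|_2\le\sqrt s\,\Lambda$. Theorem 1 applies to the dictionary $\{\Gamma_\alpha/\kappa\}$ with $R=\kappa\sqrt s\,\Lambda$, and gives error $C\epsilon$ from
\begin{equation}
m=\bigO\big(\kappa\,(\Lambda/\epsilon)^2\sqrt s\,\log d\big)
\label{sparse}
\end{equation}
inputs. The positions of the large coefficients need not be known. For fixed $\kappa$ and $\Lambda/\epsilon$, this matches Proposition 2 up to the factor $\log d$.

\subsection{Extensive Hamiltonians}

In a many-body system the spectral norm is often much larger than $\|H\|_2$. Condition (ii) allows the extreme eigenvalues to be ignored. Suppose that $\Tr(H^4)/d\le J^4$ and $\epsilon\le J$, and clip the eigenvalues to $[-\lambda,\lambda]$ with $\lambda=J^2/(4\epsilon)$. Since $|x|-\lambda\le x^2/(4\lambda)$, this moves $H$ by at most $\epsilon$. Removing the trace then gives (ii) with $\Lambda=2\lambda$. As $\|H\|_2\le J$, Eq.~(\ref{sparse}) can be replaced by
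\begin{equation}
m=\bigO\big(\kappa\,(J/\epsilon)^3\sqrt s\,\log d\big).
\end{equation}
Every $k$-body Hamiltonian obeys the hypercontractive bound $\Tr(H^4)/d\le9^k\|H\|_2^4$ \cite{MO}, and so does any unitary conjugate of one. For fixed $k$, and $\|H\|_2$ known up to a constant factor, the square-root law therefore holds at any fixed \emph{relative} Frobenius error.

\subsection{An unknown basis}

Suppose that the hypotheses leading to Eq.~(\ref{sparse}) hold in a basis $\{VPV^\dagger\}$, where $P$ runs over Pauli strings and $V$ is an unknown circuit of $G$ two-qubit gates. Put $R=\sqrt s\,\Lambda$. Take as dictionary all $\tilde VP\tilde V^\dagger$, where $\tilde V$ runs over the $G$-gate circuits whose gates lie in a net of precision $\epsilon/(2GR)$. Every true basis element is within $\epsilon/R$ of a dictionary element in spectral norm, so (i) holds with $2\epsilon$. Counting the circuits gives
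\begin{equation}
m=\bigO\Big((\Lambda/\epsilon)^2\sqrt s\,\big[n+G\log(2nGs\Lambda/\epsilon)\big]\Big).
\end{equation}
Unknown rotations of the individual qubits correspond to $G\le n$. They cost only a logarithmic factor over Eq.~(\ref{sparse}), and no feedback is needed to handle them. The same dictionary covers sums in which each term has its own unknown $V$, as long as the $l_1$ norm is at most $R$. The decoder estimates $H$ itself and does not claim to identify $V$.

\section{General families of Hamiltonians and propagators}

With very precise data, sparsity can be replaced by any bound on the metric entropy. The statement also holds for propagators, where no short-time expansion is involved.

\medskip
\textbf{Theorem 2.} \textit{Let $m\ge1$, $S\ge1$ and $\delta=(md)^{-5}$. Let $\mathcal C$ be a known set of $d\times d$ matrices with a subset of at most $e^S$ elements that comes within spectral distance $\delta$ of every member. Draw $m$ inputs $\psi_j$ as above. There are randomized decoders with the following guarantees, where $C$ is an absolute constant.}

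\textit{(a) Suppose $\mathcal C$ consists of traceless Hamiltonians with $\|H\|_\spec\le1$. For each $H\in\mathcal C$, data with $\|y_j-v_{\psi_j}(H)\|\le\delta$ yield}
\begin{equation}
\E\|H^\star-H\|_2^2\le C\sqrt S/m .
\end{equation}

\textit{(b) Suppose $\mathcal C$ consists of unitaries. For each $U\in\mathcal C$, Hermitian matrices $y_j$ with $\|y_j-U|\psi_j\rangle\langle\psi_j|U^\dagger\|_\fro\le\delta$ yield}
\begin{equation}
\E\big[1-|\Tr(U^\dagger U^\star)|^2/d^2\big]\le C\sqrt S/m .
\end{equation}

The proof is in appendix G. For $s$-sparse Hamiltonians in an arbitrary orthonormal basis, bounded or not, a volume estimate gives $S=\bigO(s\log(md))$. At fixed accuracy this means $m=\bigO(\sqrt{s\log d})$, the square root of the compressed sensing count.

For circuits of $G$ two-qubit gates in unknown positions, $S=\bigO(G\log(Gmd))$. Hence $\bigO(\sqrt{G\log(Gd)})$ product training states give any fixed process infidelity. When $G$ is much larger than $n$, this improves on the nearly linear counts of Ref.~\cite{Caro}. Those results, unlike ours, do not need exponential precision.

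\section{Outlook}

At fixed accuracy, the number of product inputs needed to estimate a sparse Hamiltonian is at most of order $\sqrt s\log d$ in every bounded basis. The saving over compressed sensing comes from the complementarity of the inputs and does not depend on the Pauli algebra.

Several questions remain open. We do not know whether Theorem 2 holds with polynomial precision, as Theorem 1 does. We have not determined the best dependence on $\epsilon$ or on $\log D$ in Eq.~(\ref{main}), nor whether the square-root law in a general bounded basis needs a spectral condition such as (ii). Our polynomial bound on the shots uses entangling readout. Finally, the decoder of Theorem 1 manipulates $d\times d$ matrices, and that of Theorem 2 is obtained from a minimax argument. It would be useful to identify dictionaries for which the decoding can be done in time polynomial in $n$.

\appendix

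\section{Norms and unbiased bases}

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_\spec$ is the largest singular value and $\|A\|_\fro^2=\Tr A^\dagger A$. We write $\langle A,B\rangle=\Tr(A^\dagger B)/d$ and $\|A\|_2=\|A\|_\fro/\sqrt d$, with the same divisor $d=2^n$ for matrices of every shape. Logarithms are natural.

States $\psi\in B_a$ and $\phi\in B_b$ with $a\ne b$ satisfy $|\langle\psi|\phi\rangle|^2=1/d$. Each $B_a$ is orthonormal, so
\begin{equation}
\E_\psi\|v_\psi(A)\|^2\le\E_\psi\|A\psi\|^2=\|A\|_2^2 .
\label{iso}
\end{equation}
The map $\diag_aA=\sum_{\psi\in B_a}\langle\psi|A|\psi\rangle\,|\psi\rangle\langle\psi|$ is the orthogonal projection onto the Pauli strings built from $1$ and $\sigma^a$. Any two of these three sets of strings share only the identity. For traceless $A$, the three matrices $\diag_aA$ are therefore orthogonal, and
\begin{equation}
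3\,\E_\psi|\langle\psi|A|\psi\rangle|^2=\sum_a\|\diag_aA\|_2^2\le\|A\|_2^2 .
\label{diag}
\end{equation}

\section{Short-time readout}

We prove Proposition 1. For an observable $M$ with $\langle\psi|M|\psi\rangle=0$, Taylor's theorem and $\|[H,[H,M]]\|_\spec\le4\Omega^2\|M\|_\spec$ give
\begin{equation}
\big|t^{-1}\Tr M\rho(t)-2\operatorname{Im}\langle\psi|MH|\psi\rangle\big|\le2\Omega^2t\,\|M\|_\spec .
\label{taylor}
\end{equation}

(a) Let $v=v_\psi(H)$, $g_\alpha=v_\psi(\Gamma_\alpha)$ and $M_\alpha=\frac i2(|\psi\rangle\langle g_\alpha|-|g_\alpha\rangle\langle\psi|)$. Then $\|M_\alpha\|_\spec\le1/2$, $\Tr M_\alpha^2\le1/2$, and
\[
2\operatorname{Im}\langle\psi|M_\alpha H|\psi\rangle=\operatorname{Re}\langle g_\alpha|v\rangle=:c_\alpha .
\]
We use the classical shadow theorem \cite{HKP}: from $\bigO(\eta^{-2}\log(2D/p))$ random Clifford measurements one can estimate $D$ observables with $\Tr M^2\le1$, all within $\eta$, except with probability $p$. Choose $t=\epsilon^2/(2R\Omega^2)$, $\eta=t\epsilon^2/(2R)$ and $p=\epsilon^2/\Omega^2$. By Eq.~(\ref{taylor}) we obtain estimates with $|\hat c_\alpha-c_\alpha|\le\epsilon^2/R$, using the stated number of shots.

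Minimize $\|\sum_\alpha x_\alpha g_\alpha\|^2-2\sum_\alpha x_\alpha\hat c_\alpha$ over real $x$ with $\|x\|_{l_1}\le R$. This objective is within $2\epsilon^2$ of $\|\sum_\alpha x_\alpha g_\alpha-v\|^2-\|v\|^2$. Comparing the minimizer with the vector $h$ of condition (i) gives
\[
\Big\|\sum_\alpha x_\alpha g_\alpha-v\Big\|^2\le\Big\|v_\psi\Big(H-\sum_\alpha h_\alpha\Gamma_\alpha\Big)\Big\|^2+4\epsilon^2 .
\]
By Eq.~(\ref{iso}), the right side has mean at most $5\epsilon^2$. Let $y$ be the projection of $\sum_\alpha x_\alpha g_\alpha$ onto the ball of radius $\Omega$, which contains $v$. The failure event adds at most $4\Omega^2p=4\epsilon^2$ to the mean square error.

(b) Choose local axes in which $\psi=|0\cdots0\rangle$. Measure every qubit along $\cos\vartheta\,\sigma^x+\sin\vartheta\,\sigma^y$, with $\vartheta=0$ in one configuration and $\vartheta=\pi/(2n)$ in the other. For a nonzero bit string $b$, let $M_b$ be the product of the outcomes on the support of $b$. Then $M_b\psi=e^{i\vartheta|b|}|b\rangle$, so Eq.~(\ref{taylor}) gives access to $\operatorname{Im}(e^{-i\vartheta|b|}\langle b|H|\psi\rangle)$.

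Since $\sin(\pi|b|/2n)\ge1/n$, the two angles determine $\langle b|H|\psi\rangle$ with errors amplified by $\bigO(n)$. These amplitudes are the coordinates of $v_\psi(H)$. Root mean square error $\epsilon/\sqrt d$ in each of them is reached with $t$ a small multiple of $\epsilon/(n\sqrt d\,\Omega^2)$ and with $\mathrm{poly}(d,\Omega/\epsilon)$ shots. \hfill$\square$

\section{Response subspaces from multiplicative updates}

\textbf{Lemma 1.} \textit{Let $H_0=\sum_\alpha h_\alpha\Gamma_\alpha$ with $\|h\|_{l_1}\le R$ and $\|H-H_0\|_2\le\epsilon$. Let the data pairs be independent and identically distributed, with $\psi$ uniform, $\|y\|\le1$ and $\E\|y-v_\psi(H)\|^2\le\epsilon^2$. After $k\ge R\log(2D)/\epsilon^2$ steps of the first stage, $\E\,\ell(H)^2\le20\epsilon^2$.}

\medskip
\textit{Proof.} The enlarged dictionary is closed under change of sign, so $H_0=R\sum_\alpha p_\alpha\Gamma_\alpha$ for some probability vector $p$. Consider one step, and write $f=(1-Q_\psi(w))y$ and $Z=\sum_\alpha w_\alpha e^{\xi_\alpha}$.

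We have $|\xi_\alpha|\le1$, so $e^{\xi_\alpha}\le1+\xi_\alpha+\xi_\alpha^2$. The vector $f$ is orthogonal to $\bar g$ and to all eigenvectors of $\Sigma$ with eigenvalue above $1/(4R)$. Therefore
\[
\log Z\le\operatorname{Re}\langle\bar g|f\rangle+\langle f|\Sigma|f\rangle\le\frac{\|f\|^2}{4R}.
\]
On the other hand $\langle y|f\rangle=\|f\|^2$, which gives
\[
\sum_\alpha p_\alpha\xi_\alpha=\frac{\operatorname{Re}\langle v_\psi(H_0)|f\rangle}{R}\ge\frac{\|f\|^2-\|y-v_\psi(H_0)\|^2}{2R}.
\]

The update lowers the relative entropy $\sum_\alpha p_\alpha\log(p_\alpha/w_\alpha)$ by $\sum_\alpha p_\alpha\xi_\alpha-\log Z$. This relative entropy is initially at most $\log(2D)$ and is never negative. Summing over the steps,
\[
\sum_{j=1}^k\|f_j\|^2\le4R\log(2D)+2\sum_{j=1}^k\|y_j-v_{\psi_j}(H_0)\|^2 .
\]
By Eq.~(\ref{iso}) and Minkowski's inequality, each term of the last sum has mean at most $4\epsilon^2$. For a uniformly random step $j$ we get $\E\|f_j\|^2\le12\epsilon^2$. Let $w^{(j)}$ be the weights before that step. Minkowski's inequality again gives
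\[
\E\|(1-Q_{\psi_j}(w^{(j)}))\,v_{\psi_j}(H)\|^2\le(\sqrt{12}+1)^2\epsilon^2\le20\epsilon^2 .
\]
Since $\psi_j$ is independent of $w^{(j)}$, the left side equals $\E\,\ell(H)^2$. \hfill$\square$

\section{Correction maps from an uncertainty inequality}

As in the uncertainty principle of Donoho and Stark \cite{DS}, we estimate the Frobenius norm of a product of projectors. Here the projectors also act on a register that labels the unknown operator. Throughout, $c=350$.

\medskip
\textbf{Lemma 2.} \textit{Let $A_1,\dots,A_q$ be traceless matrices with $\sum_iA_iA_i^\dagger\le4$. For each input $\psi$, let $y_{1\psi},\dots,y_{q\psi}$ be vectors orthogonal to $\psi$ that span at most $r$ dimensions. Define}
\begin{gather*}
V=\sum_i\|A_i\|_2^2,\qquad u=\sum_i\E_\psi\|v_\psi(A_i)-y_{i\psi}\|^2,\\
\Delta=V-\E_\psi\min_{K}\sum_i\|A_i-Ky_{i\psi}\|_2^2,
\end{gather*}
\textit{where $K$ runs over complex linear maps from vectors to matrices. Then for every $\theta>0$,}
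\begin{equation}
V\le c\,\big(u+\theta r+\Delta/\theta\big).
\label{uncertainty}
\end{equation}

\textit{Proof.} Define $\Xi:\mathbb C^q\otimes\mathbb C^d\to\mathbb C^d$ by $\Xi(|i\rangle\otimes\psi)=A_i\psi$. Then $\|\Xi\|_2^2=V$, and $\|\Xi\|_\spec\le2$ because $\Xi\Xi^\dagger=\sum_iA_iA_i^\dagger$. Operators on $\mathbb C^q$ act as the identity on the second factor.

Let $Y_\psi$ be the $d\times q$ matrix with columns $y_{i\psi}$, and let $T_\psi$ project $\mathbb C^q$ onto $(\ker Y_\psi)^\perp$. Put
\[
T_a=\frac1d\sum_{\psi\in B_a}T_\psi,\qquad T=\frac13\sum_aT_a,\qquad P_a=\sum_{\psi\in B_a}T_\psi\otimes|\psi\rangle\langle\psi| .
\]
Each $P_a$ is a projector, and $\Tr T\le r$. By least squares, the minimum in the definition of $\Delta$ equals $\|\Xi(1-T_\psi)\|_2^2$, so $\Delta=\Tr(\Xi T\Xi^\dagger)/d$. Let $\Pi$ be the spectral projector of $T$ for the interval $[0,\theta]$. Since $1-\Pi\le T/\theta$,
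\begin{equation}
\|\Xi(1-\Pi)\|_2^2\le\Delta/\theta .
\label{d1}
\end{equation}

We first show that the three projectors together capture much of $\Xi$. Because $Y_\psi(1-T_\psi)=0$,
\[
\|\Xi(1-P_a)\|_2^2\le\frac1d\sum_{\psi\in B_a}\sum_i\|A_i\psi-y_{i\psi}\|^2 .
\]
Each summand equals $|\langle\psi|A_i|\psi\rangle|^2+\|v_\psi(A_i)-y_{i\psi}\|^2$. By Eq.~(\ref{diag}), the right side summed over $a$ is at most $V+3u$. Hence
\begin{equation}
\sum_a\|\Xi P_a\|_2^2\ge2V-3u .
\label{d2}
\end{equation}

Next we show that, after compression by $\Pi$, they are nearly orthogonal. Let $P'_a=\Pi P_a\Pi$, so that $0\le P_a'\le1$. For $a\ne b$, unbiasedness gives
\[
\|P'_aP'_b\|_2^2\le\frac1d\Tr(P'_aP'_b)
=\frac1{d^2}\sum_{\psi\in B_a}\sum_{\phi\in B_b}\Tr(\Pi T_\psi\Pi T_\phi)=\Tr(\Pi T_a\Pi T_b).
\]
The last expression is nonnegative also for $a=b$, and its sum over all nine pairs is $9\Tr[(\Pi T)^2]\le9\theta r$. By the Cauchy--Schwarz inequality, the Hermitian operator $N=\sum_{a\ne b}P'_aP'_b$ satisfies $\|N\|_2\le\sqrt{54\,\theta r}$.

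For $M=\sum_aP'_a$ we have $M^2\le M+N$. Thus $0\le(1-M)^2\le1-M+N$, which means $M\le1+N$. It follows that
\begin{equation}
\sum_a\|\Xi\Pi P_a\|_2^2=\frac1d\Tr(\Xi M\Xi^\dagger)\le V+\|\Xi\|_2\|\Xi\|_\spec\|N\|_2\le\big(\sqrt V+\sqrt{54\,\theta r}\big)^2 .
\label{d3}
\end{equation}

Now write $\Xi P_a=\Xi\Pi P_a+\Xi(1-\Pi)P_a$. Equations (\ref{d1})--(\ref{d3}) and the triangle inequality give
\[
\sqrt{2V}\le\sqrt{3u}+\sqrt V+\sqrt{54\,\theta r}+\sqrt{3\Delta/\theta}.
\]
By the Cauchy--Schwarz inequality, $(\sqrt2-1)^2V\le60\,(u+\theta r+\Delta/\theta)$. Finally, $60/(\sqrt2-1)^2<350$. \hfill$\square$

\medskip
\textbf{Lemma 3.} \textit{Let $Q_\psi$ be projectors of rank at most $r$, where $r\ge1$, with $Q_\psi\psi=0$, and define $\ell$ by Eq.~(\ref{ell}). For every $\gamma\in(0,1]$ there are linear maps $K_\psi$ such that}
\begin{equation}
\E_\psi\big\|A-K_\psi Q_\psi(v_\psi(A)+e_\psi)\big\|_2^2\le(1-\gamma)\|A\|_2^2+c\gamma\big(\ell(A)^2+\E_\psi\|e_\psi\|^2\big)+2c^2\gamma^2r
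\label{contract}
\end{equation}
\textit{for all traceless $A$ with $\|A\|_\spec\le2$ and all families of vectors $e=(e_\psi)$ with $\E_\psi\|e_\psi\|^2\le4$.}

\medskip
\textit{Proof.} The pairs $(A,e)$ with $A$ traceless form a finite-dimensional complex vector space. Let $\mathcal M$ be the set of positive operators $\mu=\sum_i|A_i,e_i\rangle\langle A_i,e_i|$ on this space that satisfy
\[
\sum_iA_iA_i^\dagger\le4,\qquad\sum_i\E_\psi\|e_{i\psi}\|^2\le4 .
\]
Both left sides are linear in $\mu$, and $\mathcal M$ is compact and convex.

For $K=(K_\psi)$, subtract the first two terms on the right of Eq.~(\ref{contract}) from its left side. The result is a Hermitian quadratic form in $(A,e)$. Its sum over the pairs $(A_i,e_i)$ therefore defines a continuous function $\Phi(K,\mu)$ that is linear in $\mu$. It is also convex in $K$.

Fix $\mu$ and apply Lemma 2 with $y_{i\psi}=Q_\psi(v_\psi(A_i)+e_{i\psi})$ and $\theta=c\gamma$. This gives $V-\Delta\le(1-\gamma)V+c\gamma u+c^2\gamma^2r$. By Pythagoras' theorem, $u\le\sum_i(\ell(A_i)^2+\E_\psi\|e_{i\psi}\|^2)$. Hence $\min_K\Phi(K,\mu)\le c^2\gamma^2r$ for every $\mu\in\mathcal M$.

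Sion's minimax theorem \cite{Sion} allows the infimum and supremum of a continuous convex-concave function to be exchanged when one of the two convex domains is compact. So $\inf_K\max_\mu\Phi\le c^2\gamma^2r$, and some $K$ has $\max_\mu\Phi\le2c^2\gamma^2r$. Taking $\mu=|A,e\rangle\langle A,e|$ gives Eq.~(\ref{contract}). \hfill$\square$

\section{Convergence of the decoder}

We prove Theorem 1. Call the operators in (i) and (ii) $H_0$ and $H_1$. If $\Lambda>2R$, replace $\Lambda$ by $2R$ and $H_1$ by the traceless part of $H_0$. This preserves (ii) and only lowers the number of pairs required. Now choose units with $\Lambda=1$. Then $R\ge1/2$, and the projectors $Q_\psi$ have rank at most $r=6R$.

It suffices to estimate $H_1$. We have $\|H_1-H_0\|_2\le2\epsilon$ and, by Eq.~(\ref{iso}), $\E\|y-v_\psi(H_1)\|^2\le4\epsilon^2$. The decoder first projects each $y$ onto the unit ball, which cannot increase its distance from $v_\psi(H_1)$. After renaming $H_1$ as $H$ and $2\epsilon$ as $\epsilon$, we have $\|H\|_\spec\le1$, and the hypotheses of Lemma 1 hold with $k=m/2$.

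Set the threshold in the definition of $\mathcal K$ to $\ell(A)\le15\epsilon$. By Lemma 1 and Markov's inequality, $H\in\mathcal K$ with probability at least $9/10$. Condition on an outcome of the first stage for which this holds.

In step $j\ge0$ of Eq.~(\ref{iterate}), use the maps of Lemma 3 with $\gamma_j=2/(j+2)$. The residual $A=H-H^{(j)}$ is traceless and satisfies $\|A\|_\spec\le2$ and $\ell(A)\le30\epsilon$. It is independent of the new data pair. Also $y-v_\psi(H^{(j)})=v_\psi(A)+e$, where $e=y-v_\psi(H)$ has $\|e\|\le2$.

To apply Eq.~(\ref{contract}) to this random noise, draw one $e_\psi$ for each $\psi$ from the conditional law of $e$ given $\psi$, and average. Projection onto $\mathcal K$ does not increase the distance from $H$. Thus $V_j=\E\|H-H^{(j)}\|_2^2$ satisfies
\[
V_{j+1}\le(1-\gamma_j)V_j+\gamma_j\,a_1+\gamma_j^2\,a_2,\qquad a_1=901c\,\epsilon^2,\quad a_2=2c^2r .
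\]
Since $\gamma_0=1$, we have $V_1\le a_1+a_2$. Induction, using $(j+1)(j+3)\le(j+2)^2$, gives $V_j\le a_1+4a_2/(j+2)$ for all $j\ge1$.

As $r=6R$ and $k\ge R\log2/\epsilon^2$, it follows that $V_k=\bigO(\epsilon^2)$. By Markov's inequality, the squared error is at most $10V_k$ with probability at least $9/10$. The total failure probability is at most $1/5$. \hfill$\square$

\section{Lower bound}

We prove Proposition 2. Let $L$ be the largest power of two with $2L^2\le s$, so that $L/4>\sqrt s/12$. For a Haar random $L\times L$ unitary $W$, let
\[
H=|1\rangle\langle0|\otimes W+|0\rangle\langle1|\otimes W^\dagger
\]
act on the first $1+\log_2L\le n$ qubits. It is traceless, has at most $2L^2$ Pauli terms, and satisfies $e^{-itH}=\cos t-iH\sin t$.

A product input has a pure factor $\chi\in\mathbb C^L$ on the register of $W$. Its evolution at all times is determined by $W\chi$ and $W^\dagger\chi$, so we may give these two vectors to the protocol. Each such vector fixes the action of $W$ on at most one more dimension. By invariance of the Haar measure, $W$ remains uniform among the unitaries that agree with the vectors revealed so far.

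At the end, $W$ is fixed on a known subspace of dimension at most $L/2$, with projector $P$, and is uniform otherwise. Thus $W'=W(2P-1)$ has the same conditional law as $W$. The corresponding Hamiltonians satisfy $\|H-H'\|_2^2=4(L-\Tr P)/L\ge2$. No estimate is at distance less than $1/\sqrt2$ from both. The failure probability averaged over $W$ is therefore at least $1/2$, and the same holds for some fixed $W$. \hfill$\square$

\section{Square-root law for general families}

We prove Theorem 2. Write $X$ for the unknown matrix and $\mathcal F$ for the finite subset of $\mathcal C$. Let $o_\psi(X)$ be the exact datum, which is $v_\psi(X)$ in case (a) and $X|\psi\rangle\langle\psi|X^\dagger$ in case (b). It lies in a real Euclidean space of dimension at most $d^2$.

\textit{Reduction to a finite game.} The decoder lays down a uniformly shifted cubic grid of side $1/(md^3)$ and replaces each $y_j$ by the center of its cell. Rounding moves a point by at most $\zeta=1/(md^2)$.

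Let $X^\circ\in\mathcal F$ be within $\delta$ of $X$. Then $y_j$ is within $3\delta$ of $o_{\psi_j}(X^\circ)$, so the two points fall in different cells with probability at most $3\delta d\cdot md^3$. Except with probability $3/m$, all the rounded data therefore agree with those of $X^\circ$. Our decoder always outputs a member of $\mathcal F$. Both losses are then bounded, and they change by $\bigO(\delta)$ when $X$ is replaced by $X^\circ$.

We may thus fix the grid and assume that $X\in\mathcal F$, with the $j$th answer $z_j$ equal to the rounded value of $o_{\psi_j}(X)$. This is a finite zero-sum game. By the minimax theorem, it suffices to bound the average loss for an arbitrary known prior on $\mathcal F$.

\textit{New answers become nearly independent.} We use the conditioning argument of Ref.~\cite{Pinning}, applied to second differences of the entropy. Extend the sequence of inputs indefinitely. Let $b_j$ be the Shannon entropy of $z_{j+1}$ given $\psi_{j+1}$ and the first $j$ pairs. The chain rule gives $\sum_{j\ge0}b_j\le S$.

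By exchangeability, $b_j-b_{j+l}$ is the mutual information between one new answer and $l$ others, given their inputs and the first $j$ pairs. In particular it is nonnegative. Summation by parts gives $\sum_{j\ge0}(j+1)(b_j-b_{j+1})\le S$, and hence $\sum_{j<m}(j+1)(b_j-b_{j+3})\le3S$. So for some $j<m$,
\[
b_j-b_{j+3}\le6S/m^2 .
\]
The decoder outputs a sample $X'$ from the posterior given these $j$ pairs.

Fix $a\ne b$ and take independent uniform inputs $\psi,\psi'\in B_a$ and $\phi,\phi'\in B_b$. Let $\nu$ be the joint law of the first $j$ pairs, these four inputs and their answers. Let $\nu'$ be the same law with the answer to $\psi$ computed from $X'$. Four uniform inputs fall in the prescribed bases with probability $1/81$, so the relative entropy of $\nu$ with respect to $\nu'$ is at most $486S/m^2$.

Relative entropy dominates $\sum(\sqrt\nu-\sqrt{\nu'})^2$. By the Cauchy--Schwarz inequality, every function $F$ satisfies
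\begin{equation}
|\E_\nu F-\E_{\nu'}F|\le\frac{\sqrt{486\,S}}{m}\Big(\sqrt{\E_\nu|F|^2}+\sqrt{\E_{\nu'}|F|^2}\Big).
\label{hellinger}
\end{equation}
We define each test function below using exact data. Rounding changes it by $\bigO(d^2\zeta)=\bigO(1/m)$, which is absorbed in the final bounds.

\textit{Case (a).} Take $F=d\,\langle\phi|\psi\rangle\langle o_\psi|o_\phi\rangle$, a quantity of Kirkwood--Dirac type \cite{Kirkwood}. Write $A_a=A-\diag_aA$, so that $v_\psi(A)=A_a\psi$ for $\psi\in B_a$. For fixed $X$ and $X'$, averaging over $\psi$ and $\phi$ under $\nu'$ gives
\[
\E F=\langle X'_a,X_b\rangle,\qquad\E|F|^2=\|X'_aX_b\|_2^2\le4 .
\]
Under $\nu$ the same formulas hold with $X'=X$. Put $A=X-X'$. Since $X$ and $X'$ are exchangeable, the difference of the two means is $\frac12\E\langle A_a,A_b\rangle$. By Eq.~(\ref{hellinger}) it is $\bigO(\sqrt S/m)$.

Appendix A gives $\langle A_a,A_b\rangle=\|A\|_2^2-\|\diag_aA\|_2^2-\|\diag_bA\|_2^2$. By Eq.~(\ref{diag}), the sum of this over the three pairs $\{a,b\}$ is at least $\|A\|_2^2$. This proves (a).

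\textit{Case (b).} Take the ratio of Bargmann invariants \cite{Kirkwood}
\[
F=\frac{\Tr(o_\psi\,o_\phi\,o_{\psi'}\,o_{\phi'})}{\langle\psi|\phi\rangle\langle\phi|\psi'\rangle\langle\psi'|\phi'\rangle\langle\phi'|\psi\rangle},
\]
whose denominator has modulus $d^{-2}$. Under $\nu$ it is identically one. Under $\nu'$, with $W=X^\dagger X'$,
\[
F=\frac{\langle W\psi|\phi\rangle}{\langle\psi|\phi\rangle}\,\frac{\langle\phi'|W\psi\rangle}{\langle\phi'|\psi\rangle}.
\]
Averaging over $\phi$ and $\phi'$ gives mean $|\langle\psi|W|\psi\rangle|^2$ and second moment one. Equation (\ref{hellinger}) therefore yields $\E[1-\|\diag_aW\|_2^2]=\bigO(\sqrt S/m)$ for each $a$.

Finally, Eq.~(\ref{diag}) applied to the traceless part of $W$ gives a version of Hofmann's bound \cite{Hofmann},
\[
1-|\Tr W|^2/d^2\le\frac12\sum_a\big(1-\|\diag_aW\|_2^2\big).
\]
This proves (b). \hfill$\square$

\end{document}
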